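# Clarke and Limiting Subdifferentials of Integral Functionals Depending on Derivatives

Claude

*Autonomous unpublished manuscript*

Let $1<p<\infty$. A theorem of E. Giner compares the Clarke and limiting subdifferentials of an integral functional $I_f$ on a separable atomless $L_p$ space. We extend it to functionals $J(z,v)=\int_\Omega f(\omega,z,Dv)\,d\mu$, where $z\in L_p$ and $D$ is a linear operator with a quantitative Lusin property, such as $\nabla^k$ on $W^{k,p}$. If the normal integrand $f$ satisfies a lower $p$-growth bound and a weak upper one, the adjoint of $(z,v)\mapsto(z,Dv)$ maps limiting, singular and Clarke subgradients of $I_f$ to subgradients of $J$ of the same kind. This requires neither continuity or regularity of $f$ nor surjectivity of $D$. Under a Lipschitz type condition in the variable $Dv$, the three chain rules are equalities, up to a closure in the Clarke case. For a locally Lipschitz Lagrangian with natural growth, it follows that the limiting and Clarke subdifferentials of $\int f(\omega,\nabla v)$ on $W_0^{1,p}$ both equal $\{-\operatorname{div}\sigma:\sigma\in\partial^Cf(\nabla v)\text{ a.e.}\}$. If such a Lagrangian also depends on lower order terms, the pointwise formula can fail, but we prove that the two subdifferentials still coincide.

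*Keywords:* Clarke and limiting subdifferentials, integral functionals, Sobolev spaces, exact chain rule, Lusin type theorem

*Mathematics Subject Classification:* 49J52, 49J53, 46E35, 28B20

## 1. Introduction

Subdifferentials of nonconvex integral functionals on Lebesgue spaces have been computed in increasing generality. In the Lipschitz case, F. H. Clarke [5] gives an upper estimate, which is exact for regular integrands, and E. Giner [10] removed the regularity assumption. Giner then treated non-Lipschitz integrands in [11], whose main result is recalled below as Theorem 2.1. It gives conditions under which the limiting subdifferential is dense in the Clarke subdifferential and the latter can be computed pointwise. Further exact formulas are due to Giner and J.-P. Penot [12] under regularity assumptions, and to P. Mehlitz and G. Wachsmuth for decomposable sets [14] and sparsity functionals [15]. Recently P. Evgeniev and M. Minkov [8] and Evgeniev [7] obtained Clarke formulas for decomposable sets and for pointwise locally Lipschitz integrands, allowing atoms and infinite dimensional values.

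These exact formulas concern spaces in which two functions can be glued along any measurable set. Gradients cannot be glued in this way. For a Lipschitz functional $\int f(\omega,\nabla v)$, the chain rule gives only an upper estimate of the subdifferential. Such estimates correspond to the Euler inclusion of [4] and are basic in nonsmooth critical point theory [3]. The classical cases of equality [5, Theorem 2.3.10] require a regular outer function or an open inner map, and in dimension at least two the gradient does not even have dense range. Work on Sobolev spaces, such as [6] on codifferentials and [13] on a complementarity set, deals with special structures. We know of no counterpart of Giner's theorem for functionals of the gradient.

This article provides one. Theorem 3.1 is a chain rule for a class of operators, called Lusin operators, which contains $\nabla^k$, the symmetric gradient and the curl. The inclusion opposite to the usual one holds under growth conditions alone. Equality, up to a closure in the Clarke case, holds under an additional Lipschitz type condition in the derivative variable. Combining this with Giner's theorem gives Theorem 3.2, of which [11, Theorem 3.1] is exactly the case without derivatives. Theorem 3.5 shows, by a separate argument, that the limiting and Clarke subdifferentials coincide on $W^{k,p}$, $1<p<\infty$, for every locally Lipschitz Lagrangian $f(\omega,v,\dots,\nabla^kv)$ with natural growth. Three examples show that the additional assumptions of Theorem 3.2 cannot be omitted.

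Our starting point is G. Alberti's theorem [1] that a vector field agrees with a gradient outside a small set (see [9] for higher derivatives). For a non-Lipschitz integrand this is not enough, because on the exceptional set there may be no subgradients, or only very large ones. We eliminate that set by alternating pointwise proximal steps with Lusin corrections, an iteration in the spirit of convex integration [17]. The results are stated in Section 3 and proved in Section 4.

## 2. Preliminaries

Throughout, $1<p<\infty$ and $p^{-1}+q^{-1}=1$. The norm closure of a set $Z$ is $\overline Z$, and the set of weak limits of sequences in $Z$ is $\overline Z^{\,\rm seq}$. The closed dual unit ball is $B^*$. Products of function spaces carry the sum norm.

Let $F:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous on a reflexive space, and let $u\in\operatorname{dom}F$. The Fréchet subdifferential $\partial^FF(u)$ consists of the $u^*$ such that
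$$F(u+h)\ge F(u)+\langle u^*,h\rangle-o(\|h\|).$$
We write $u_n\xrightarrow{F}u$ when $u_n\to u$ and $F(u_n)\to F(u)$. The limiting subdifferential $\partial^LF(u)$ is the set of weak limits of sequences $u_n^*\in\partial^FF(u_n)$ with $u_n\xrightarrow{F}u$. The singular subdifferential $\partial^\infty F(u)$ is defined in the same way from the weak limits of $\lambda_nu_n^*$, where $\lambda_n\downarrow0$. The Clarke subdifferential satisfies
$$\partial^CF(u)=\overline{\rm co}\,\big(\partial^LF(u)+\partial^\infty F(u)\big),\tag{1}$$
and it equals $\overline{\rm co}\,\partial^LF(u)$ if $F$ is Lipschitz near $u$ [16, Theorems 2.34, 2.38 and 3.57]. As in [11], $F$ has the *Clarke-limiting property* at $u$ when $\partial^CF(u)=\overline{\rm co}\,\partial^LF(u)$.

We use the sum rules of [16, Theorem 2.33]. If $G$ is Lipschitz near $u$, then $\partial^L(F+G)(u)\subset\partial^LF(u)+\partial^LG(u)$. Moreover, for $u^*\in\partial^F(F+G)(u)$ and $\epsilon>0$, there are $u_1,u_2$ within $\epsilon$ of $u$ with
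$$|F(u_1)-F(u)|\le\epsilon,\qquad u^*\in\partial^FF(u_1)+\partial^FG(u_2)+\epsilon B^*.\tag{2}$$

Let $(\Omega,\mathcal S,\mu)$ be a complete $\sigma$-finite measure space. Let $E=E_0\times E_1$ be a product of two Euclidean spaces, either of which may be $\{0\}$. We write $e=(s,\xi)$ and $\pi e=\xi$. An integrand $f:\Omega\times E\to\mathbb R\cup\{+\infty\}$ is *normal* if it is jointly measurable and each $f_\omega=f(\omega,\cdot)$ is lower semicontinuous. The lower growth condition of [11] is the following.

$(\mathcal H_p)$ *There are $a\in L_1$ and $c>0$ such that $f(\omega,s,\xi)\ge-a(\omega)-c(|s|^p+|\xi|^p)$ for almost every $\omega$ and all $(s,\xi)$.*

Write $f(x)$ for $\omega\mapsto f(\omega,x(\omega))$. Under $(\mathcal H_p)$, the functional $I_f(x)=\int_\Omega f(x)\,d\mu$ is lower semicontinuous on $L_p(\Omega,E)$ and never equals $-\infty$. Its analogue on $L_p(A,E)$, for $A\in\mathcal S$, is $I_{A,f}$. We denote by $\partial f(x)$ the multifunction $\omega\mapsto\partial f_\omega(x(\omega))$, and by $L_q(M)$ the set of $q$-integrable selections of a multifunction $M$.

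**Theorem 2.1** ([11, Theorem 3.1 and Corollary 3.2]). *Let $\mu$ be atomless, $L_p(\Omega,E)$ separable, $f$ a normal integrand satisfying $(\mathcal H_p)$, and $x\in\operatorname{dom}I_f$.*

(a) $\overline{L_q(\partial^Lf(x))}^{\,\rm seq}\subset\partial^LI_f(x)$.

(b) *If $L_q(\partial^Lf(x))\ne\emptyset$, then $L_q(\overline{\rm co}\,\partial^Lf(x))\subset\overline{\partial^LI_f(x)}$.*

(c) *If in addition $f_\omega$ has the Clarke-limiting property at $x(\omega)$ almost everywhere, then $\partial^CI_f(x)=L_q(\partial^Cf(x))=\overline{\partial^LI_f(x)}$.*

(d) *If the local Lipschitz modulus of $f_\omega$ at $x(\omega)$ is $q$-integrable, then $\partial^CI_f(x)=L_q(\partial^Cf(x))=\partial^LI_f(x)$.*

The next two facts need neither atomlessness nor separability.

**Lemma 2.2** ([11, Lemmas 4.9, 4.11 and 4.19]). *Let $f$ be normal and satisfy $(\mathcal H_p)$, and let $x\in\operatorname{dom}I_f$.*

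(a) *For $A\in\mathcal S$, one has $x^*\in\partial^FI_f(x)$ if and only if $x^*|_A\in\partial^FI_{A,f}(x|_A)$ and $x^*|_{A^c}\in\partial^FI_{A^c,f}(x|_{A^c})$.*

(b) *If $x_n\xrightarrow{I_f}x$, then $f(x_n)\to f(x)$ in $L_1$.*

**Definition 2.3.** Let $Y$ be a reflexive Banach space. A bounded linear map $D:Y\to L_p(\Omega,E_1)$ is a *Lusin operator* if for every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For every $w\in L_p(\Omega,E_1)$ and every strictly positive $g\in L_p(\Omega,\mathbb R)$, some $h\in Y$ satisfies
$$\|h\|\le C_\eta\|w\|_p,\qquad\|g1_{\{Dh\ne w\}}\|_p\le\eta\,\|g1_{\{w\ne0\}}\|_p.$$

We introduce two conditions on the dependence of $f$ on $\xi$.

$(\mathcal G_p)$ *There are $a\in L_1$ and $c>0$ such that, for almost every $\omega$ and every $\xi\in E_1$, some $(s',\xi')\in E$ satisfies*
$$|\xi'-\xi|^p\le a(\omega),\qquad|s'|^p+f^+(\omega,s',\xi')\le a(\omega)+c|\xi|^p.$$

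$(\mathcal L_p)$ *There are a nonnegative $\beta\in L_q$ and $c>0$ such that, for almost every $\omega$, every $(s,\xi)\in\operatorname{dom}f_\omega$ and every $\xi'\in E_1$, some $s'\in E_0$ satisfies $|s'-s|\le c|\xi'-\xi|$ and*
$$f(\omega,s',\xi')\le f(\omega,s,\xi)+\big(\beta(\omega)+c(|s|+|\xi|+|\xi'|)^{p-1}\big)|\xi'-\xi|.$$

Condition $(\mathcal G_p)$ holds whenever $f(\omega,e)\le a(\omega)+c|e|^p$, with no continuity assumption. It also allows infinite values: for finite $\mu$ it holds for the indicator function of a full lattice. If $I_f$ is finite at some $x\in L_p$, then $(\mathcal L_p)$ implies $(\mathcal G_p)$, as one sees by taking $(s,\xi)=x(\omega)$ and using Young's inequality.

A real valued normal integrand is called *Lipschitz with natural growth* if $f(\cdot,0)\in L_1$ and, for some nonnegative $\beta\in L_q$ and $c>0$,
$$|f(\omega,e')-f(\omega,e)|\le\big(\beta(\omega)+c(|e|+|e'|)^{p-1}\big)|e'-e|\qquad(e,e'\in E).\tag{3}$$
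Such an integrand satisfies $(\mathcal H_p)$, $(\mathcal G_p)$ and $(\mathcal L_p)$. Condition $(\mathcal L_p)$ still holds after adding $f_0(\omega,s-G(\omega,\xi))$, where $f_0$ is any normal integrand and $G$ is measurable and uniformly Lipschitz in $\xi$. It therefore allows nonconvex constraints $s\in G(\omega,\xi)+M(\omega)$.

## 3. Main results

Given a Lusin operator $D$, set
$$X=L_p(\Omega,E_0)\times Y,\qquad T(z,v)=(z,Dv),\qquad J(z,v)=\int_\Omega f(\omega,z,Dv)\,d\mu,$$
so that $J=I_f\circ T$.

**Theorem 3.1.** *Let $D$ be a Lusin operator and $f$ a normal integrand satisfying $(\mathcal H_p)$. Let $u\in\operatorname{dom}J$ and $x=Tu$.*

(a) *Under $(\mathcal G_p)$,*
$$T^*\partial^LI_f(x)\subset\partial^LJ(u),\qquad T^*\partial^\infty I_f(x)\subset\partial^\infty J(u),\qquad T^*\partial^CI_f(x)\subset\partial^CJ(u).$$

(b) *Under $(\mathcal L_p)$,*
$$\partial^LJ(u)=T^*\partial^LI_f(x),\qquad\partial^\infty J(u)=T^*\partial^\infty I_f(x),\qquad\partial^CJ(u)=\overline{T^*\partial^CI_f(x)}.$$

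**Theorem 3.2.** *Let $\mu$ be atomless, $L_p(\Omega,E)$ separable, $D$ a Lusin operator, and $f$ a normal integrand satisfying $(\mathcal H_p)$ and $(\mathcal G_p)$. Let $u\in\operatorname{dom}J$ and $x=Tu$.*

(a) $T^*\big(\overline{L_q(\partial^Lf(x))}^{\,\rm seq}\big)\subset\partial^LJ(u)$.

(b) *If $L_q(\partial^Lf(x))\ne\emptyset$, then $T^*L_q(\overline{\rm co}\,\partial^Lf(x))\subset\overline{\partial^LJ(u)}$.*

(c) *If in addition $(\mathcal L_p)$ holds and $f_\omega$ has the Clarke-limiting property at $x(\omega)$ almost everywhere, then*
$$\partial^CJ(u)=\overline{T^*L_q(\partial^Cf(x))}=\overline{\partial^LJ(u)}.$$

When $E_1=Y=\{0\}$, the map $T$ is the identity and the Lusin property, $(\mathcal G_p)$ and $(\mathcal L_p)$ are automatic. Theorem 3.2 is then [11, Theorem 3.1].

In the remaining statements, $\Omega\subset\mathbb R^d$ is any nonempty open set with Lebesgue measure, $k\ge1$, and $Y$ is a closed subspace of $W^{k,p}(\Omega,\mathbb R^m)$ containing $C_c^\infty(\Omega,\mathbb R^m)$.

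**Proposition 3.3.** *The map $\nabla^k$, with values in the $L_p$ fields of symmetric $k$-linear maps, is a Lusin operator on $Y$. So is $v\mapsto\mathcal A(\cdot)\nabla^kv$ whenever $\mathcal A$ is a bounded measurable field of linear maps onto $E_1$ with a bounded measurable right inverse.*

This covers the symmetric gradient, with values in the symmetric matrices, and the curl in $\mathbb R^3$.

**Corollary 3.4.** *Let $D$ be as in Proposition 3.3, and let $f:\Omega\times E_1\to\mathbb R$ be Lipschitz with natural growth. Then $J(v)=\int_\Omega f(\omega,Dv)\,d\omega$ satisfies, at every $v\in Y$,*
$$\partial^LJ(v)=\partial^CJ(v)=D^*L_q(\partial^Cf(Dv)).$$

For $D=\nabla$ on $W_0^{1,p}$, every weak solution of the Euler inclusion $\operatorname{div}\sigma=0$, $\sigma\in\partial^Cf(\nabla v)$, is therefore a critical point of $J$, even in the limiting sense.

**Theorem 3.5.** *Let $\Lambda v=(v,\nabla v,\dots,\nabla^kv)$, and let $f$ be Lipschitz with natural growth in all these variables. Then $J(v)=\int_\Omega f(\omega,\Lambda v)\,d\omega$ satisfies $\partial^LJ(v)=\partial^CJ(v)$ at every $v\in Y$.*

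**Proposition 3.6.** *For every $p\in(1,\infty)$ there are examples, with $E_0=\{0\}$ and $f$ independent of $\omega$, showing the following.*

(i) *For $D=\nabla$, all three assertions of Theorem 3.2 can fail if $(\mathcal G_p)$ and $(\mathcal L_p)$ are omitted.*

(ii) *For $D=\nabla$ and bounded $f$, the formula in Theorem 3.2(c) can fail if only $(\mathcal L_p)$ is omitted.*

(iii) *In Theorem 3.5, $\partial^CJ(v)$ can differ from $\Lambda^*L_q(\partial^Cf(\Lambda v))$. In Theorem 3.2, the Lusin property cannot be replaced by density of the range.*

## 4. Proofs

**Proof of Theorem 3.1.** Assertion (a) rests on two lemmas. In both we assume $(\mathcal H_p)$ and $(\mathcal G_p)$, with a common constant $c$ and a common strictly positive function $a$.

**Lemma 4.1.** *For every $\theta\in(0,1]$ there are constants $M,C>0$ and a strictly positive $b\in L_p$ with the following property. Put*
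$$\varphi(s,\xi;\zeta)=(c+1)|s|^p+M|\xi-\zeta|^p.$$
*For almost every $\omega$ and every $\zeta\in E_1$, the function $f_\omega+\varphi(\cdot\,;\zeta)$ attains its minimum. With $r=b(\omega)+|\zeta|$, every minimizer $e$ satisfies*
$$|\pi e-\zeta|\le\theta r,\qquad|e|^p+|f(\omega,e)|+|\nabla_e\varphi(e;\zeta)|^q\le Cr^p.\tag{4}$$

**Proof of Lemma 4.1.** Put $c_1=c(c+1)+2^{p-1}c$, $M=2c_1\theta^{-p}$ and $b^p=(M+c+2)a/c_1$. Since $M\ge2^pc$, condition $(\mathcal H_p)$ gives
$$f(\omega,s,\xi)+\varphi(s,\xi;\zeta)\ge|s|^p+\tfrac M2|\xi-\zeta|^p-a(\omega)-2^{p-1}c|\zeta|^p.$$
The left side is thus coercive and lower semicontinuous. By $(\mathcal G_p)$, its infimum is at most
$$(c+1)\big(a(\omega)+c|\zeta|^p\big)+Ma(\omega)\le c_1r^p.$$
Minimizers therefore exist, and comparing the two bounds shows that each minimizer $e=(s,\xi)$ satisfies
$$|s|^p+\tfrac M2|\xi-\zeta|^p\le(M+c+2)a(\omega)+c_1|\zeta|^p\le c_1r^p.$$
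This gives $|\xi-\zeta|\le\theta r$. It also bounds $|e|$ by a multiple of $r$, and $|\nabla_e\varphi(e;\zeta)|$ by a multiple of $r^{p-1}$. Finally $f(\omega,e)\le c_1r^p$ because $\varphi\ge0$, and $(\mathcal H_p)$ bounds $-f(\omega,e)$ by a multiple of $r^p$. ∎

The second lemma modifies $v$ so that, on a prescribed set and wherever else $Dv$ is changed, the integral functional has a Fréchet subgradient of controlled size.

**Lemma 4.2.** *There are a strictly positive $b\in L_p$ and a constant $C'$ with the following property. Let $v\in Y$, $A\in\mathcal S$ and $\rho=\|(b+|Dv|)1_A\|_p$. Then there exist $v'\in Y$, a measurable set $N\supset A$, a function $y\in L_p(N,E)$ and $y^*\in\partial^FI_{N,f}(y)$ such that*
$$Dv'=Dv\ \text{ a.e. on }N^c,\qquad Dv'=\pi y\ \text{ a.e. on }N,\tag{5}$$
$$\|v'-v\|^p+\int_N\big(b^p+|y|^p+|f(y)|+|y^*|^q\big)\,d\mu\le C'\rho^p.\tag{6}$$

**Proof of Lemma 4.2.** Choose $\theta\in(0,1]$ with $\theta\|D\|C_{1/4}\le1/4$, and take $b$ and $\varphi$ from Lemma 4.1. Start from $v_0=v$ and $A_0=A$. Given $v_j$ and $A_j$, put
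$$g_j=b+|Dv_j|,\qquad\rho_j=\|g_j1_{A_j}\|_p.$$
By [19, Theorem 14.37], there is a measurable $e_j$ such that $e_j(\omega)$ minimizes $f_\omega+\varphi(\cdot\,;Dv_j(\omega))$ almost everywhere. By (4), the function
$$w_j=(\pi e_j-Dv_j)1_{A_j}$$
satisfies $\|w_j\|_p\le\theta\rho_j$. Let $h_j$ be given by Definition 2.3 for $w_j$, the weight $g_j$ and $\eta=1/4$. Define
$$v_{j+1}=v_j+h_j,\qquad A_{j+1}=\{Dh_j\ne w_j\}.$$
Then $\|h_j\|\le C_{1/4}\theta\rho_j$, and
$$\rho_{j+1}\le\|g_j1_{A_{j+1}}\|_p+\|Dh_j\|_p\le\tfrac14\rho_j+\tfrac14\rho_j.$$
Hence $\rho_j\le2^{-j}\rho$, and $(v_j)$ converges to some $v'$ with $\|v'-v\|\le2C_{1/4}\rho$.

We have $\sum_j\int_{A_j}b^p\,d\mu<\infty$ and $b>0$. By the Borel–Cantelli lemma, almost every point belongs to only finitely many $A_j$. Up to a null set, $N=\bigcup_jA_j$ is therefore the disjoint union of the sets
$$N_j=A_j\setminus\bigcup_{i>j}A_i.$$
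Outside $A_i\cup A_{i+1}$ we have $Dh_i=w_i=0$. Thus $Dv'=Dv$ on $N^c$. On $N_j$ we have $Dh_j=\pi e_j-Dv_j$ and $Dh_i=0$ for $i>j$, so that $Dv'=\pi e_j$ there.

Define $y=e_j$ and $\zeta=Dv_j$ on $N_j$, and put $y^*=-\nabla_e\varphi(y;\zeta)$. Then (5) holds. Moreover
$$\int_N(b+|\zeta|)^p\,d\mu\le\sum_j\rho_j^p\le2\rho^p,$$
so (6) follows from (4).

The functional $\Phi(y')=\int_N\varphi(y';\zeta)\,d\mu$ is Fréchet differentiable on $L_p(N,E)$ because $1<p<\infty$, and $\Phi'(y)=-y^*$. By construction $y$ minimizes $I_{N,f}+\Phi$. Hence $y^*\in\partial^FI_{N,f}(y)$. ∎

**Proof of assertion (a).** Write $u=(z,v)$. Suppose that
$$x_n\xrightarrow{I_f}x,\qquad x_n^*\in\partial^FI_f(x_n),\qquad\lambda_nx_n^*\rightharpoonup x^*,$$
where either $\lambda_n\equiv1$ or $\lambda_n\downarrow0$.

The functions $w_n=\pi x_n-Dv$ tend to $0$ in $L_p$. Choose $\eta_n\to0$ slowly enough that $C_{\eta_n}\|w_n\|_p\to0$. Let $b$ be as in Lemma 4.2, and apply Definition 2.3 to $w_n$, $\eta_n$ and $g=b+|Dv|$. We obtain $h_n\to0$ such that the sets $A_n=\{D(v+h_n)\ne\pi x_n\}$ satisfy
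$$\|(b+|D(v+h_n)|)1_{A_n}\|_p\le\eta_n\|g\|_p+\|Dh_n\|_p\to0.$$
Lemma 4.2, applied to $v+h_n$ and $A_n$, gives $v_n$, $N_n$, $y_n$ and $y_n^*$ with $v_n\to v$ and
$$\int_{N_n}\big(b^p+|y_n|^p+|f(y_n)|+|y_n^*|^q\big)\,d\mu\to0.\tag{7}$$
Since $b>0$, absolute continuity with respect to $b^p\mu$ yields
$$\int_{N_n}|\psi|\,d\mu\to0\qquad\text{for every }\psi\in L_1.\tag{8}$$

Let $(\tilde x_n,\tilde x_n^*)$ equal $(y_n,y_n^*)$ on $N_n$ and $(x_n,x_n^*)$ elsewhere. Lemma 2.2(a) gives $\tilde x_n^*\in\partial^FI_f(\tilde x_n)$. By (7), (8) and Lemma 2.2(b),
$$\|f(\tilde x_n)-f(x)\|_1\le\|f(x_n)-f(x)\|_1+\int_{N_n}\big(|f(y_n)|+|f(x)|\big)\,d\mu\to0.$$
In the same way, $\tilde x_n\to x$ in $L_p$.

Because $N_n\supset A_n$, relation (5) gives $\pi\tilde x_n=Dv_n$ almost everywhere on $\Omega$. Thus $\tilde x_n=Tu_n$, where $u_n=(z_n,v_n)$ and $z_n$ is the $E_0$ component of $\tilde x_n$. We have $u_n\xrightarrow{J}u$, and $T^*\tilde x_n^*\in\partial^FJ(u_n)$ by the definition of a Fréchet subgradient. For $\psi\in L_p(\Omega,E)$, (7) and (8) give
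$$|\langle\lambda_n(\tilde x_n^*-x_n^*),\psi\rangle|\le\big(\lambda_n\|y_n^*\|_q+\|\lambda_nx_n^*\|_q\big)\|\psi1_{N_n}\|_p\to0.$$
Hence $\lambda_nT^*\tilde x_n^*\rightharpoonup T^*x^*$. This proves the first two inclusions, and the third follows from (1).

**End of the proof of Theorem 3.1.** Assume $(\mathcal L_p)$. Then $(\mathcal G_p)$ holds, so (a) applies. We prove the opposite inclusions by exact penalization, in the manner of [5, Proposition 2.4.3].

Fix $R>\|u\|+\|x\|_p$. Let $y=(y_0,y_1)\in\operatorname{dom}I_f$ and $v'\in Y$ have norms at most $R$. Condition $(\mathcal L_p)$, the measurable selection theorem [2, Theorem III.22] and Hölder's inequality give $z'\in L_p(\Omega,E_0)$ with
$$\|z'-y_0\|_p\le c\|Dv'-y_1\|_p,\qquad J(z',v')\le I_f(y)+L\|Dv'-y_1\|_p,\tag{9}$$
where $L$ does not depend on $y$ or $v'$.

Let $\bar u=(\bar z,\bar v)$ satisfy $\|\bar u\|<R$ and $\|T\bar u\|_p<R$, and let $\bar u^*=(z^*,v^*)\in\partial^FJ(\bar u)$. Put
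$$\kappa=L+c\|z^*\|_q,\qquad\Psi(y,v')=I_f(y)+\kappa\|Dv'-y_1\|_p,\qquad\delta=\|y-T\bar u\|_p+\|v'-\bar v\|.$$
By (9), $\|(z',v')-\bar u\|=O(\delta)$, and
$$\begin{aligned}\Psi(y,v')&\ge J(z',v')+\|z^*\|_q\|z'-y_0\|_p\\&\ge J(\bar u)+\langle z^*,y_0-\bar z\rangle+\langle v^*,v'-\bar v\rangle-o(\delta).\end{aligned}$$
Since $\Psi(T\bar u,\bar v)=J(\bar u)$, this means that $((z^*,0),v^*)\in\partial^F\Psi(T\bar u,\bar v)$.

Every subgradient of the convex penalty term has the form $((0,-\sigma),D^*\sigma)$ with $\|\sigma\|_q\le\kappa$. Given $\epsilon>0$, rule (2) therefore provides such a $\sigma$, a point $y$ and $y^*\in\partial^FI_f(y)$ for which the four numbers
$$\|y-T\bar u\|_p,\qquad|I_f(y)-J(\bar u)|,\qquad\|y^*-(z^*,\sigma)\|_q,\qquad\|v^*-D^*\sigma\|$$
are at most $\epsilon$. In particular,
$$\|T^*y^*-\bar u^*\|\le(1+\|T\|)\epsilon,\qquad\|y^*\|_q\le L+(c+1)\|\bar u^*\|+\epsilon.\tag{10}$$

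Now let $u_n\xrightarrow{J}u$, $u_n^*\in\partial^FJ(u_n)$ and $\lambda_nu_n^*\rightharpoonup u^*$, with $\lambda_n\equiv1$ or $\lambda_n\downarrow0$. For large $n$, apply the preceding argument with $\epsilon=1/n$. It gives $y_n\xrightarrow{I_f}x$ and $y_n^*\in\partial^FI_f(y_n)$. By (10), the sequence $(\lambda_ny_n^*)$ is bounded, and a subsequence converges weakly to some $x^*$ with $T^*x^*=u^*$. This proves the first two equalities. The third follows from (1). ∎

**Proof of Theorem 3.2.** For (a) and (b), apply the continuous map $T^*$ to the inclusions of Theorem 2.1(a) and (b), and use Theorem 3.1(a). In case (c), Theorem 2.1(c) shows that the three sets
$$T^*\partial^CI_f(x),\qquad T^*L_q(\partial^Cf(x)),\qquad T^*\partial^LI_f(x)$$
have the same closure. Theorem 3.1(b) gives the conclusion. ∎

**Proof of Proposition 3.3.** We follow Alberti's construction [1], keeping track of the weight. Fix a strictly positive $g\in L_p$, and let $\nu$ be the finite measure $g^p\,d\omega$.

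**Lemma 4.3.** *For $\tau\in(0,1)$ there is a constant $K(\tau)$, independent of $g$, with the following property. For every $w\in L_p$ and $\epsilon>0$ there are $h\in C_c^\infty(\Omega,\mathbb R^m)$ and a measurable set $N$ such that*
$$\|h\|_{W^{k,p}}\le K(\tau)\|w\|_p,\qquad\nu(N)\le\tau\nu(\{w\ne0\})+\epsilon,\qquad\|(w-\nabla^kh)1_{N^c}\|_p\le\epsilon.$$

**Proof of Lemma 4.3.** We may assume $w\ne0$. Choose an open set $U$ with $\{w\ne0\}\subset U\subset\Omega$ and $\nu(U)\le\nu(\{w\ne0\})+\epsilon/2$. Choose a finite sum $\tilde w=\sum_i\xi_i1_{Q_i}$ with
$$\|w-\tilde w\|_p\le\min(\epsilon,\|w\|_p),$$
where the $Q_i\subset U$ are disjoint dyadic cubes with centres $o_i$ and common side $\delta\le1$. By subdividing, we can decrease $\delta$ without changing $\tilde w$ or $S=\bigcup_iQ_i$.

Let $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ equal $1$ on the concentric open cube of volume $1-\tau$, and let $Q_i'$ be the corresponding subcube of $Q_i$. Set
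$$h(\omega)=\frac1{k!}\sum_i\chi\Big(\frac{\omega-o_i}{\delta}\Big)\,\xi_i[\omega-o_i,\dots,\omega-o_i].$$
On $Q_i$ we have $|\nabla^lh|\le K'(\tau)\delta^{k-l}|\xi_i|$ for $0\le l\le k$, which gives the first estimate. Outside $N=\bigcup_i(Q_i\setminus Q_i')$ we have $\nabla^kh=\tilde w$, which gives the third.

As $\delta\to0$, we have $\nu(N)\to\tau\nu(S)$. This is clear for a uniformly continuous density and follows in general by approximation in $L_1$. The second estimate therefore holds for small $\delta$. ∎

**End of the proof of Proposition 3.3.** Let $w\ne0$ and $\eta\in(0,1)$. Put $t=\eta^p\nu(\{w\ne0\})>0$ and $\tau_0=\eta^p/2$. Choose first $\tau_j\in(0,1)$ for $j\ge1$, and then $\epsilon_j>0$ for $j\ge0$, so that
$$\nu(\Omega)\sum_{j\ge1}\tau_j\le\frac t4,\qquad\sum_{j\ge0}\epsilon_j\le\frac t4,\qquad\sum_{j\ge0}K(\tau_{j+1})\epsilon_j\le\|w\|_p.$$
Start from $w_0=w$. Let $h_j$ and $N_j$ be given by Lemma 4.3 for $(w_j,\tau_j,\epsilon_j)$, and put $w_{j+1}=(w_j-\nabla^kh_j)1_{N_j^c}$.

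Since $\|w_{j+1}\|_p\le\epsilon_j$, the series $h=\sum_jh_j$ converges in $Y$, and $\|h\|\le(K(\tau_0)+1)\|w\|_p$. Outside $\bigcup_jN_j$ we have $w-\nabla^k(h_0+\dots+h_j)=w_{j+1}$, so $\nabla^kh=w$ there. Also $\nu(\bigcup_jN_j)\le t$. This is Definition 2.3 with $C_\eta=K(\eta^p/2)+1$.

For the operator $\mathcal A\nabla^k$, apply this result to $\mathcal Rw$, where $\mathcal R$ is the right inverse of $\mathcal A$. ∎

**Proof of Corollary 3.4.** By (3), the Lipschitz modulus of $f_\omega$ at $Dv(\omega)$ is bounded by $\beta+c(2|Dv|)^{p-1}\in L_q$. Theorem 2.1(d) gives
$$\partial^LI_f(Dv)=\partial^CI_f(Dv)=L_q(\partial^Cf(Dv)).$$
This set is weakly compact, so its image under $D^*$ is closed. Theorem 3.1(b) concludes the proof. ∎

**Proof of Theorem 3.5.** Give $Y$ the norm $\|\Lambda\cdot\|_p$, and put $\gamma=\beta+c(2|\Lambda v|)^{p-1}\in L_q$. Fix $v^*\in\partial^CJ(v)$ and $\epsilon>0$.

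Choose finitely many open cubes $Q_i$, with pairwise disjoint closures in $\Omega$, such that
$$\|\gamma1_{Q_i}\|_q\le\epsilon\ \text{ for all }i,\qquad\|\gamma1_S\|_q\le\epsilon,\quad\text{where }S=\Omega\setminus\bigcup_iQ_i.$$
To obtain them, take a large finite union of dyadic cubes in $\Omega$, subdivide it finely, and shrink each cube slightly.

Let $R_i:Y\to W^{k,p}(Q_i,\mathbb R^m)$ be the restriction map, and let $J_i$ be the integral of $f(\omega,\Lambda\cdot)$ over $Q_i$, defined on the latter space. Let $J_S$ be the integral over $S$, defined on $Y$. Then
$$J=G+J_S,\qquad G=\sum_iJ_i\circ R_i.$$
By (3) and Hölder's inequality, the Lipschitz modulus of $J_S$ at $v$ is at most $\epsilon$, and that of $J_i$ at $R_iv$ is at most $\|\gamma1_{Q_i}\|_q$. Put $Z_i=R_i^*\partial^LJ_i(R_iv)$.

We first show that
$$\sum_iZ_i\subset\partial^LJ(v)+\epsilon B^*.\tag{11}$$
Let $v_{i,n}\to R_iv$, and let $v_{i,n}^*\in\partial^FJ_i(v_{i,n})$ converge weakly for each $i$. Extend the functions $v_{i,n}-R_iv$ by fixed bounded Sobolev extension operators, with supports in disjoint compact neighbourhoods of the cubes in $\Omega$. Adding these extensions to $v$ gives $v_n\to v$ in $Y$ with $R_iv_n=v_{i,n}$ for all $i$. Then $\sum_iR_i^*v_{i,n}^*\in\partial^FG(v_n)$, so $\sum_iZ_i\subset\partial^LG(v)$. The limiting sum rule for $G=J-J_S$ gives (11).

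Next, Clarke's sum and chain rules [5, Proposition 2.3.3 and Theorem 2.3.10] give
$$\partial^CJ(v)\subset\sum_iR_i^*\partial^CJ_i(R_iv)+\epsilon B^*.$$
Since $\partial^CJ_i=\overline{\rm co}\,\partial^LJ_i$, there are $\bar\zeta_i\in\operatorname{co}Z_i$ with $\|v^*-\sum_i\bar\zeta_i\|\le2\epsilon$.

We remove the convex hulls by a random choice, as in Maurey's method [18]. Let $\zeta_i$ be independent, finitely valued random elements of $Z_i$ with means $\bar\zeta_i$. For $\|h\|\le1$,
$$|\langle\zeta_i,h\rangle|\le\alpha_i:=\|\gamma1_{Q_i}\|_q\,\|(\Lambda h)1_{Q_i}\|_p.$$
Here $\alpha_i\le\epsilon$, and $\sum_i\alpha_i\le\|\gamma\|_q$ by Hölder's inequality. By independence,
$$\mathbb E\Big\langle\sum_i(\zeta_i-\bar\zeta_i),h\Big\rangle^2\le\sum_i\alpha_i^2\le\epsilon\|\gamma\|_q.\tag{12}$$

Let $(h_j)_{j\ge1}$ be dense in the unit ball of $Y$, and put $|\ell|_w^2=\sum_j2^{-j}\langle\ell,h_j\rangle^2$ for $\ell\in Y^*$. The norm $|\cdot|_w$ is at most the dual norm and induces the weak topology on bounded sets. By (12), some realization satisfies $|\sum_i(\zeta_i-\bar\zeta_i)|_w^2\le\epsilon\|\gamma\|_q$. With (11), the $|\cdot|_w$ distance from $v^*$ to $\partial^LJ(v)$ is at most $3\epsilon+(\epsilon\|\gamma\|_q)^{1/2}$.

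As $\epsilon$ is arbitrary, this distance is zero. A diagonal choice gives $v_n\to v$ and $v_n^*\in\partial^FJ(v_n)$ with $|v_n^*-v^*|_w\to0$. Since $J$ is Lipschitz near $v$, we have $J(v_n)\to J(v)$ and $(v_n^*)$ is bounded. Hence $v_n^*\rightharpoonup v^*$, and $v^*\in\partial^LJ(v)$. The opposite inclusion always holds. ∎

**Proof of Proposition 3.6.** In (i) and (ii), take $\Omega=(0,1)^2$, $Y=W^{1,p}(\Omega,\mathbb R^2)$ and $D=\nabla$, with $(\nabla v)_{ij}=\partial_jv_i$. The base point is $v=0$.

(i) Let $A_1$ be the identity matrix and $A_2$ the rotation through a right angle. Let $f$ be the indicator function of $\mathbb RA_1\cup\mathbb RA_2$. Then $(\mathcal H_p)$ holds and $\partial^Lf(0)=A_1^\perp\cup A_2^\perp$. This set contains $0$ and its convex hull is the whole space, so the Clarke-limiting property holds.

If $J(v)<\infty$, then $v$ solves the Cauchy–Riemann equations in the sense of distributions, so it is holomorphic. Its derivative takes values in $\mathbb R\cup i\mathbb R$ and is constant by the open mapping theorem. Thus $J$ is the indicator function of $V_1\cup V_2$, where
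$$V_i=\{\omega\mapsto tA_i\omega+v_0:\ t\in\mathbb R,\ v_0\in\mathbb R^2\}.$$
It follows that $\partial^LJ(0)=V_1^\perp\cup V_2^\perp$. This set is closed and not convex, so (c) fails.

The constant field $\sigma=A_1+A_2$ is a weak limit of fields oscillating between $2A_1$ and $2A_2$, both of which lie in $\partial^Lf(0)$. But $D^*\sigma$ annihilates neither $V_1$ nor $V_2$. Hence (a) and (b) fail as well.

(ii) Let $K=\{A_t:t\in\mathbb R\}$, where now $A_t=\operatorname{diag}(t,t^2)$. Let $f=0$ on $K$ and $f=1$ elsewhere. This function is bounded and lower semicontinuous. Near $(0,0)$ its epigraph is that of the indicator function of the smooth curve $K$. Hence
$$\partial^Lf(0)=\partial^Cf(0)=\{\sigma:\sigma_{11}=0\},$$
and every element of $\overline{D^*L_q(\partial^Cf(0))}$ vanishes at $h(\omega)=(\omega_1^2,0)$.

Take $\psi\in C_c^\infty(\Omega)$ with $\int\psi\ne0$, and put $\ell(v)=\int\partial_1\psi\,\partial_1v_1$. Then $\ell(h)=-2\int\psi\ne0$. It suffices to show that $\ell\in\partial^LJ(0)$. For $t\ne0$, define
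$$\sigma^t=\begin{pmatrix}\partial_1\psi&0\\ \partial_2\psi/(2t)&-\partial_1\psi/(2t)\end{pmatrix}.$$
Its second row is divergence free with compact support, so $D^*\sigma^t=\ell$. Moreover $\langle\sigma^t,A_s-A_t\rangle=\sigma^t_{22}(s-t)^2$.

Let $r=\min(p,2)$. Using this identity on $K$, and Young's inequality outside $K$, we find a constant $C_t$ such that
$$f(\xi)\ge\langle\sigma^t(\omega),\xi-A_t\rangle-C_t|\xi-A_t|^r\qquad\text{for all }\omega,\xi.$$
Since $1<r\le p$, integration gives $\ell\in\partial^FJ(v^t)$, where $v^t(\omega)=A_t\omega$. As $t\to0$, we have $v^t\to0$ and $J(v^t)=J(0)=0$. Thus $\ell\in\partial^LJ(0)$.

(iii) We use a classical function that goes back to Rockafellar. Let $S\subset\mathbb R$ be a Borel set such that both $S$ and its complement meet every nontrivial interval in positive measure. Put $f(s)=\int_0^s1_S$. Then $\partial^Cf\equiv[0,1]$ by [5, Example 2.2.5].

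On $W^{1,p}(0,1)$ consider $J(v)=\int_0^1f(v)$ at the point $\bar v(\omega)=\omega$. The constant selection $1$ of $\partial^Cf(\bar v)$ defines the functional $\ell(h)=\int_0^1h$. For $w\in W^{1,p}(0,1)$, the change of variables formula gives
$$\mu(\{w\in S\})\le\int_0^11_S(w)\,w'+\|w'-1\|_1=f(w(1))-f(w(0))+\|w'-1\|_1.$$
The right side tends to $f(1)<1$ as $w\to\bar v$. By Fubini's theorem,
$$\frac{J(w+r)-J(w)}r=\frac1r\int_0^r\mu(\{w+s\in S\})\,ds\qquad(r>0).$$
The Clarke derivative of $J$ at $\bar v$ in the direction of the constant function $1$ is therefore at most $f(1)<\ell(1)$. Hence $\ell\notin\partial^CJ(\bar v)$.

This proves the first claim of (iii). For the second, take for $D$ the embedding of $W^{1,p}(0,1)$ into $L_p(0,1)$, whose range is dense. ∎
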